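# The Cost of Shared Preprocessing in Score-Based Change Detection and Fault Identification for Multi-Stream Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far preprocessing can improve the min-SCUSUM algorithm, a Hyvärinen score-based method for detecting a change and identifying the affected stream. We consider $d$ independent streams with a common pre-change density and finite Kullback–Leibler divergences, as the false alarm rate tends to zero. Each observation may first pass through an encoder, which can be nonlinear, lossy and randomized, provided the algorithm is well defined on its output. If each stream has its own encoder, the delay can always be brought within an absolute constant factor of the optimum. This fails if the streams share one encoder. For all large $d$, we construct Gaussian mixture models in which every shared encoder leaves a constant fraction of the streams with $\Omega(\log d)$ times the optimal delay, whatever multipliers and thresholds are used. The order is sharp among models whose post-change densities are at total variation distance at least $1/d$ from the pre-change density.

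## I. Introduction

A system that monitors many cameras or sensors must report a fault soon after it occurs, and it must say where the fault is. When the pre- and post-change densities are known, one can run a CUSUM test [1] on each stream and name the stream that raises the first alarm. This min-CUSUM algorithm is asymptotically optimal in Lorden's sense [2], [3]. At false alarm rate $\alpha$, its delay for stream $i$ is about $|\log\alpha|/K_i$, where $K_i$ is the Kullback–Leibler (KL) divergence of the change.

For high-dimensional data, it is often only the gradients of the log densities that are available. Building on [4], Chen, Moushegian, Tarokh and Banerjee [5] introduced the min-SCUSUM algorithm, whose increments are scaled differences of Hyvärinen scores [6]. They bound its false alarm rate and its misidentification probability. They also show that its delay is about $|\log\alpha|/(\lambda_iI_i)$, where $I_i$ is a Fisher divergence and $\lambda_i$ is a calibrating multiplier.

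Unlike $K_i$, the rate $\lambda_iI_i$ depends on how the data are represented. It changes under an invertible transformation, and it can increase when information is discarded. An example in which min-SCUSUM is slow may therefore show only that the representation was badly chosen. In the video experiment of [5], the streams have a common pre-change density and different post-change densities, and all frames are preprocessed in the same way. Such a design needs only one pre-change score model. We ask how close its delay can come to the optimum when the preprocessing is chosen as well as possible.

Our contributions are the following. All of them concern finite $K_i$ and the limit $\alpha\to0$ with the model fixed.

- We show that a separate randomized encoder for each stream gives $\lambda_iI_i\ge cK_i$, with an absolute constant $c>0$ (Theorem V.2).
- We show that one shared encoder gives $\lambda_iI_i\ge cK_i/\log(2d/\delta)$ for all $i$, if every change has total variation size at least $\delta$ (Theorem V.3).
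- Our main result is a matching lower bound. For all large $d$, there is a model with $\delta=1/d$ and $1\le K_i\le2$ in which every admissible shared encoder has $\lambda_iI_i=O(1/\log d)$ for a constant fraction of the streams. Retuning the multipliers and thresholds does not help (Theorem V.4).

The encoders in the first two results depend on the likelihood ratios. They show what preprocessing can achieve and are not practical designs. We have not optimized the constants, which are poor.

Section II states the problem, and Section III gives an identity for the Hyvärinen score. Section IV defines the algorithm with an encoder, and Section V analyzes it. The longer proofs are in the appendices.

### A. Related Work

In fixed coordinates, score-based methods can be nearly blind to the weights of a well-separated mixture [7]. Our hard faults also change mixture weights. Blindness does not explain our bound, however, because Theorem V.2 repairs each of these faults individually.

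The closest work on improving the score-based CUSUM concerns one stream. Moushegian, Banerjee and Tarokh [8] insert a weight matrix into the score and study when this attains the optimal delay. Zhou et al. [9] add noise to the data. Our lower bound covers shared added noise and shared bounded weight matrices. Other methods combine several noise levels for each observation [10] or estimate normalizing constants [11]. These use different statistics, and our bound does not apply to them. The multi-stream work [12] changes the fusion rule and evaluates it by simulation. We know of no earlier bound that holds over all preprocessing maps and grows with the number of streams.

Our encoder borrows two ideas: mixing both models with a common density [13], and differentiating along an auxiliary variable that interpolates between two laws [14]. The lower bound uses Maurey's sampling argument [15] to obtain a small family of faults.

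## II. Problem Formulation

We use the model of [5] with a common pre-change density. At time $n$ we observe $X_{1,n},\dots,X_{d,n}\in\mathbb R^m$, and all observations are independent. Under $P_\infty$ they all have density $f$. Under $P_{\nu,j}$, with $\nu\ge0$, the observations $X_{j,n}$ with $n>\nu$ have density $g_j$ instead. We assume that
$$K_i\triangleq D_{KL}(g_i\|f)\in(0,\infty),$$
and we write $\mathrm{TV}(g_i,f)=\int(g_i-f)^+$.

A diagnosis procedure consists of a stopping time $T$ and a decision $D\in\{1,\dots,d\}$. It belongs to $\mathcal C(\alpha,\beta)$ if
$$\mathbb E_\infty[T]\ge1/\alpha,\qquad \max_j\sup_\nu P_{\nu,j}(D\ne j\mid T>\nu)\le\beta .$$
With $\mathcal F_\nu$ denoting the history up to time $\nu$, its delay for stream $i$ is
$$\mathcal J_i[T]=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_{\nu,i}[T-\nu\mid\mathcal F_\nu,T>\nu].$$
For a fixed model and fixed $\beta\in(0,1)$, Lorden's bound [2] gives
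$$\inf_{\mathcal C(\alpha,\beta)}\mathcal J_i[T]\ge(1-o(1))\frac{|\log\alpha|}{K_i},\qquad\alpha\to0. \tag{1}$$
The min-CUSUM algorithm attains (1) for all $i$ under mild conditions, in particular when each $\log(g_i/f)$ is bounded [3]. We use (1) as the benchmark.

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

## III. The Hyvärinen Score and Its Drift

For positive $C^2$ densities $f$ and $g$ on $\mathbb R^k$, the Hyvärinen score and the Fisher divergence are
$$S_H(z,f)=\tfrac12\|\nabla\log f(z)\|^2+\Delta\log f(z),\qquad D_F(g\|f)=\tfrac12\mathbb E_g\|\nabla\log(g/f)\|^2 .$$
We need the mean of the score difference under laws that lie between $f$ and $g$.

**Lemma III.1.** *Let $r=\log(g/f)$ and $U=S_H(\cdot,f)-S_H(\cdot,g)$. If $\mathbb E_f[e^{\theta r}(1+\|\nabla r\|^2+|U|)]<\infty$, then*
$$\mathbb E_f[e^{\theta r}U]=(\theta-\tfrac12)\,\mathbb E_f[e^{\theta r}\|\nabla r\|^2].$$

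*Proof.* Expanding the scores gives
$$U=-f^{-1}\operatorname{div}(f\nabla r)-\tfrac12\|\nabla r\|^2. \tag{2}$$
Hence the vector field $fe^{\theta r}\nabla r$ has divergence $fe^{\theta r}\big((\theta-\frac12)\|\nabla r\|^2-U\big)$. The field and its divergence are both integrable. Integrate by parts against $\chi(z/t)$, where $\chi$ is a smooth cutoff equal to one near the origin, and let $t\to\infty$. This shows that the divergence integrates to zero. ∎

The cases $\theta=0$ and $\theta=1$ are the usual pre- and post-change drift formulas [4], [6].

## IV. The min-SCUSUM Algorithm with an Encoder

An *encoder* is a Markov kernel from $\mathbb R^m$ to $\mathbb R^k$, for any $k\geq1$. It is applied independently to each observation and produces $\tilde X_{i,n}$. Resizing, whitening, adding noise and applying a neural network are examples. Let $\tilde f$ and $\tilde g_i$ be the output laws under $f$ and $g_i$. When they have positive $C^2$ densities, set
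$$U_i=S_H(\cdot,\tilde f)-S_H(\cdot,\tilde g_i),\qquad I_i=D_F(\tilde g_i\|\tilde f).$$

**Definition IV.1.** An encoder is *admissible* if, for every $i$, the densities $\tilde f$ and $\tilde g_i$ are positive and $C^2$, the function $U_i$ is integrable under both, and $0<I_i<\infty$. It is *regular* if, in addition, these densities vanish at infinity and their logarithms have bounded gradients and Laplacians.

For an admissible encoder, define the multiplier and the *rate* of stream $i$ by
$$\lambda_i=\sup\{\lambda\ge0:\mathbb E_{\tilde f}[e^{\lambda U_i}]\le1\},\qquad \rho_i=\lambda_iI_i .$$
The min-SCUSUM algorithm starts from $Z_i(0)=0$ and computes
$$Z_i(n)=\big(Z_i(n-1)+\lambda_iU_i(\tilde X_{i,n})\big)^+,\qquad T=\inf\{n:\max_iZ_i(n)\ge b\}.$$
It then names a stream with the largest statistic.

For a regular encoder, $U_i$ is bounded and $\lambda_i$ is the positive root of $\mathbb E_{\tilde f}[e^{\lambda U_i}]=1$. With $b=\log(d/\alpha)$, Theorems V.2–V.4 of [5] then give $\mathbb E_\infty[T]\ge1/\alpha$, a worst-case misidentification probability of $O(\alpha|\log\alpha|)$, and
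$$\mathcal J_i[T]\sim|\log\alpha|/\rho_i. \tag{3}$$
The same holds if each stream has its own regular encoder. Thus $K_i/\rho_i$ is the factor lost relative to (1).

The Donsker–Varadhan inequality [16] gives
$$\lambda_i\mathbb E_h[U_i]\le D_{KL}(h\|\tilde f) \tag{4}$$
for every density $h$ under which $U_i$ is integrable. Taking $h=\tilde g_i$ and using the data processing inequality shows that $\rho_i\le K_i$. Other choices of $h$ can give stronger bounds, and these bounds survive any retuning of the algorithm.

**Lemma IV.2.** *Fix an admissible encoder. Let $h\ne\tilde f$ be a density with $\log(h/\tilde f)$ bounded and $\mathbb E_h[U_i]>0$. Put*
$$\bar\rho=I_i\,D_{KL}(h\|\tilde f)/\mathbb E_h[U_i].$$
*Then $\rho_i\le\bar\rho$. Moreover, let $T_\alpha$ be min-SCUSUM stopping times with arbitrary positive multipliers and thresholds, which may depend on the stream and on $\alpha$. If $\mathbb E_\infty[T_\alpha]\ge1/\alpha$, then*
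$$\liminf_{\alpha\to0}\mathcal J_i[T_\alpha]/|\log\alpha|\ge1/\bar\rho .$$

The proof is in Appendix C.

## V. Analysis of the min-SCUSUM Algorithm with an Encoder

### A. An Encoder for Discrete Observations

Suppose first that an observation is a label $x\in\{1,\dots,N\}$. Its pre-change probabilities are $p(x)>0$, and its post-change probabilities in stream $i$ are $p(x)\ell_i(x)$. Define
$$\varepsilon_i=\frac{\ell_i-1}{2(\ell_i+1)}\in[-\tfrac12,\tfrac12],\qquad \psi_i=\frac{(\ell_i-1)^2}{\ell_i+1}.$$

**Lemma V.1.** *Let $q\ge1$ be a function of the label such that*
$$\mathbb E_p[e^q\mathbb 1\{q>1\}]<\mathbb E_p[\varepsilon_i^2]/1600\quad\text{for all }i. \tag{5}$$
*Then there is a regular encoder from the labels to $\mathbb R^2$ with $\rho_i\ge c\,\mathbb E_p[q\psi_i]$ for all $i$.*

The proof is in Appendix C. To compare this rate with the KL divergence, we use
$$\mathbb E_p[\ell_i\log\ell_i]=\mathbb E_p[\ell_i\log\ell_i-\ell_i+1]\le C\,\mathbb E_p[(1+\log^+\ell_i)\psi_i]. \tag{6}$$
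The inequality holds pointwise. Indeed, the ratio of the two integrands is a continuous function of $\ell_i\in[0,\infty)\setminus\{1\}$, with finite limits at $1$ and at $\infty$.

General observations reduce to this case. The KL divergence is the supremum of its values over finite partitions, and refining a partition cannot decrease it [16]. We may therefore first quantize $\mathbb R^m$ so that each KL divergence is at least $K_i/2$. Refining by the sets $\{g_i>f\}$ ensures that the total variation distances are preserved. Cells of $f$-probability zero can be ignored because $K_i<\infty$.

### B. Separate Encoders

**Theorem V.2.** *For every pair $(f,g)$ with $0<D_{KL}(g\|f)<\infty$, there is a regular encoder with rate $\rho\ge c\,D_{KL}(g\|f)$.*

*Proof.* Quantize as above. Let $A=\{\ell>2\}$, and let $\tau$ be the post-change probability of $A$. If $\tau=0$, apply Lemma V.1 with $q\equiv1$ and use (6).

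If $\tau>0$, we add two new labels, $\oplus$ and $\ominus$. With probability $1/2$, keep the label $x$. Otherwise, output $\oplus$ with probability $(\mathbb 1_A(x)+\tau)/2$ and $\ominus$ with the remaining probability. The old labels keep their likelihood ratios, so at least half of the KL divergence remains.

Since $p(A)\le\tau/2$, the label $\oplus$ has pre-change probability in $[\tau/4,3\tau/8]$. Its post-change probability is $\tau/2$, so its likelihood ratio lies in $[4/3,2]$. The ratio of $\ominus$ is at most one. In the enlarged model we therefore have $\varepsilon(\oplus)\ge1/14$ and $\mathbb E_p[\varepsilon^2]\ge\tau/784$.

Take $q=1+\log^+(\ell/10^7)$. The left side of (5) is at most $e\tau/10^7$, so (5) holds. Also $1+\log^+\ell\le Cq$. Lemma V.1 and (6) finish the proof. ∎

### C. A Shared Encoder

**Theorem V.3.** *Suppose that $K_i<\infty$ and $\mathrm{TV}(g_i,f)\ge\delta>0$ for all $i$. Then there is one regular encoder such that, for all $i$,*
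$$\rho_i\ge c\,\max\left\{\frac{K_i}{\log(2d/\delta)},\ K_i-C\log\frac{2d}{\delta}\right\}.$$

*Proof.* Quantize as above, and set
$$\bar\ell=\frac1d\sum_i\ell_i,\qquad M=10^5/\delta^2,\qquad q=1+\log^+(\bar\ell/M).$$
The left side of (5) is at most $e/M$. By Jensen's inequality,
$$\mathbb E_p[\varepsilon_i^2]\ge\tfrac1{16}\mathbb E_p\big[((1-\ell_i)^+)^2\big]\ge\delta^2/16,$$
so (5) holds. Since $\ell_i\le d\bar\ell$, we have $1+\log^+\ell_i\le q+\log(dM)$. Thus (6) gives
$$K_i\le C\,\mathbb E_p[q\psi_i]+C\log(dM)\,\mathbb E_p[\psi_i].$$
We now apply Lemma V.1. The first bound follows from $\mathbb E_p[\psi_i]\le\mathbb E_p[q\psi_i]$, and the second from $\mathbb E_p[\psi_i]\le2$. ∎

### D. A Lower Bound for Every Shared Encoder

**Theorem V.4.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $d$ and every $m\ge1$, there are Gaussian mixtures $f,g_1,\dots,g_d$ on $\mathbb R^m$ with bounded log-likelihood ratios and*
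$$1\le K_i\le2,\qquad\mathrm{TV}(g_i,f)\ge1/d,$$
*such that for every admissible encoder, at least $cd$ streams $i$ satisfy both statements below.*

*(a) The rate obeys $\rho_i\le1/(c\log d)$.*

*(b) For all min-SCUSUM stopping times $T_\alpha$ with arbitrary positive multipliers and thresholds and $\mathbb E_\infty[T_\alpha]\ge1/\alpha$,*
$$\liminf_{\alpha\to0}\frac{\mathcal J_i[T_\alpha]}{|\log\alpha|}\ge c\log d .$$

The proof is in Appendix B. In this model, min-CUSUM has delay at most $(1+o(1))|\log\alpha|$ in every stream. By Theorem V.2 and (3), min-SCUSUM with separate encoders has delay at most $(C+o(1))|\log\alpha|$. The loss is therefore caused by sharing the encoder.

The idea of the proof is as follows. Each hard fault reweights the mixture components by heavy-tailed factors spread over $R\asymp\log d$ dyadic scales. For many faults, any encoder leaves a share of order at least $1/R$ of the Fisher divergence at points where the likelihood ratio is of order one. A law within KL divergence $O(1/R^2)$ of the pre-change law turns this share into positive drift. Lemma IV.2 then gives $\rho_i=O(1/R)$.

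Combining Theorem V.4 with Theorem V.3 at $\delta=1/d$ gives, as $d\to\infty$,
$$\sup_{f,g_1,\dots,g_d}\ \inf_{\text{admissible encoders}}\ \max_i\frac{K_i}{\rho_i}=\Theta(\log d).$$
Here the supremum is over models with $K_i<\infty$ and $\mathrm{TV}(g_i,f)\ge1/d$. Without the total variation condition the lower bound still holds, but we do not know the exact order.

## Appendix A. Some Properties of the Random Faults

Throughout this appendix, $R$ is a sufficiently large integer. Set
$$H=2^R,\qquad N=H^4,\qquad a=16/R^2,\qquad\mathcal G=\{a2^s:s=0,\dots,R\}\subset[1/H,H].$$
Let $\Xi_1,\dots,\Xi_N$ be independent, with
$$P(\Xi_x=y)=\gamma a/y\quad(y\in\mathcal G),\qquad\gamma=1/(2-2^{-R}).$$
Then $\mathbb E[\Xi_x]\le17/R$, and $P(\Xi_x>y)\le2a/y$ for all $y>0$. Let $\sigma\in\{0,1\}^N$ be uniform and independent of $\Xi$. Let $\xi=\sigma\Xi$ be the coordinatewise product, and let $\bar\xi$ be the average of its coordinates. The vector $\xi$ defines a law on the labels,
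$$p_\xi(x)=\frac{1+\xi_x}{N(1+\bar\xi)}.$$

An encoder will enter the proof only through two probability measures. The first, $\mu$, is on pairs $(\pi,v)$, where $\pi\in\mathbb R^N$ is a probability vector and $v\in\mathbb R^N$ is a Euclidean unit vector. The second, $\mu_0$, is on probability vectors. For $e\in\{1,5/4\}$ as an exponent, and with $\eta(s)=\min(s^2,s^{7/8})$, define
$$F_e(\xi)=\int\frac{\langle v,\xi\rangle^2}{(1+\langle\pi,\xi\rangle)^e}\,d\mu,\qquad V(\xi)=\int\eta(\langle\pi,\xi\rangle)\,d\mu_0 .$$

**Lemma A.1.** *For every $\mu_0$, we have $\mathbb E[V(\xi)]\le C/R^2$.*

*Proof.* Fix $\pi$. Write $\langle\pi,\Xi\rangle=S_1+S_2$, where $S_1$ collects the terms with $\pi_x\Xi_x\le1$. Since $\eta$ is increasing, $\eta(\langle\pi,\xi\rangle)\le4S_1^2+2S_2^{7/8}$. By independence, and by summing a geometric series,
$$\mathbb E[S_1^2]\le(17/R)^2+a\sum_x\pi_x\sum_{y\in\mathcal G:\,\pi_xy\le1}\pi_xy\le(17/R)^2+2a .$$
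By the subadditivity of $s\mapsto s^{7/8}$,
$$\mathbb E[S_2^{7/8}]\le a\sum_x\pi_x\sum_{y\in\mathcal G:\,\pi_xy>1}(\pi_xy)^{-1/8}\le Ca .$$
Integrating over $\mu_0$ proves the claim. ∎

**Lemma A.2.** *For every $\mu$,*
$$P\big(F_1(\xi)+H^{-4}\le CR\,F_{5/4}(\xi)\big)\ge c .$$

*Proof.* For a pair $(\pi,v)$ and $\zeta\in\mathcal G^N$, let
$$G_e(\zeta)=\mathbb E_\sigma\frac{\langle v,\sigma\zeta\rangle^2}{(1+\langle\pi,\sigma\zeta\rangle)^e},\qquad Q(\zeta)=\mathbb E_\sigma\langle v,\sigma\zeta\rangle^2=\tfrac14\langle v,\zeta\rangle^2+\tfrac14\sum_xv_x^2\zeta_x^2 .$$
Define also
$$\Phi(\zeta)=\int\big(G_1(\zeta)+RG_{5/4}(\zeta)\big)d\mu,\qquad L(\zeta)=\int Q(\zeta)\mathbb 1\{\langle\pi,\zeta\rangle\le2\}\,d\mu,\qquad w=1/\Phi .$$
Since $\mathcal G\subset[1/H,H]$ and $N=H^4$,
$$\frac1{4H^2}\le Q\le H^6,\qquad H^{-4}\le\Phi\le H^7. \tag{7}$$

*Step 1: Lowering one coordinate of $\zeta$ multiplies $\Phi$ by at most three.*

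Fix $(\pi,v)$ and all other coordinates of $\sigma\zeta$. Let $\Gamma(t)$ be the fraction in $G_e$ when coordinate $x$ equals $t\zeta_x$, for $0\le t\le1$. It has the form
$$\Gamma(t)=\frac{((1-t)A_0+tA_1)^2}{((1-t)B_0+tB_1)^e},\qquad1\le B_0\le B_1 .$$
The numerator is at most $2A_0^2+2t^2A_1^2$. The denominator is at least $\max(B_0,tB_1)^e$. As the exponent is at most two, $\Gamma(t)\le2\Gamma(0)+2\Gamma(1)$. Hence $\Gamma(0)+\Gamma(t)\le3(\Gamma(0)+\Gamma(1))$. Averaging over $\sigma$ and $\mu$ proves the claim.

*Step 2: With $\kappa_1=R$ and $\kappa_{5/4}=1$, every pair $(\pi,v)$ satisfies*
$$\mathbb E[(wG_e)(\Xi)]\le C\kappa_e\,\mathbb E\big[(wQ)(\Xi)\,\mathbb 1\{\langle\pi,\Xi\rangle\le2\}\big]. \tag{8}$$

Call a value $y$ of coordinate $x$ *large* if $\pi_xy>1/R$, and *moderate* if $1/R<\pi_xy\le1$. Let $B$ be the set of coordinates at which $\Xi$ is large. We have $P(x\in B)\le32\pi_x/R$, so
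$$\mathbb E[6^{|B|}]\le2,\qquad P(B=\emptyset)\ge\tfrac12. \tag{9}$$

We generate $\Xi$ in two stages. First draw $\Xi^\circ$ with independent coordinates, each conditioned not to be large. Then independently draw $B$ and the large values on $B$, and overwrite those coordinates. Thus $\Xi^\circ\le\Xi$. Write $\Xi^{x,y}$ for $\Xi^\circ$ with coordinate $x$ set to $y$.

Apply the Cauchy–Schwarz inequality to
$$\langle v,\sigma\Xi\rangle=\langle v,\sigma\Xi^\circ\rangle+\sum_{x\in B}\sigma_xv_x(\Xi_x-\Xi_x^\circ).$$
When $\sigma_x=1$, the denominator in $G_e$ is at least $(1+\pi_x\Xi_x)^e$. We obtain
$$G_e(\Xi)\le(1+|B|)\Big(Q(\Xi^\circ)+\sum_{x\in B}\frac{v_x^2\Xi_x^2}{(1+\pi_x\Xi_x)^e}\Big).$$
Let $t_x$ be the largest element of $\mathcal G$ with $\pi_xt_x\le1$. Step 1 gives $w(\Xi)\le3^{|B|}w(\Xi^\circ)$. For $x\in B$, it also gives $w(\Xi)\le3^{|B|}w(\Xi^{x,\Xi_x\wedge t_x})$. Using $(1+|B|)3^{|B|}\le6^{|B|}$, independence and (9),
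$$\mathbb E[(wG_e)(\Xi)]\le2\,\mathbb E[(wQ)(\Xi^\circ)]+12\sum_x\sum_{y\text{ large}}\frac{P(\Xi_x=y)\,v_x^2y^2}{(1+\pi_xy)^e}\,\mathbb E[w(\Xi^{x,y\wedge t_x})].$$

If $y=2^jt_x\in\mathcal G$ with $j\ge1$, then $\pi_xt_x>1/2$, so $t_x$ is moderate. In this case
$$\frac{P(\Xi_x=y)\,y^2}{(1+\pi_xy)^e}\le2^e\,2^{(1-e)j}\,P(\Xi_x=t_x)\,t_x^2 .$$
The factors $2^{(1-e)j}$, for $1\le j\le R$, sum to at most $C\kappa_e$. Also, $v_x^2y^2\le4Q(\Xi^{x,y})$ for every $y$. Therefore
$$\mathbb E[(wG_e)(\Xi)]\le C\kappa_e\Big(\mathbb E[(wQ)(\Xi^\circ)]+\sum_x\sum_{y\text{ moderate}}P(\Xi_x=y)\,\mathbb E[(wQ)(\Xi^{x,y})]\Big).$$
Let $\mathcal A$ be the event that $B$ is empty or consists of one coordinate whose value is moderate. Since $P(B=\emptyset)\ge1/2$, the expression in parentheses is at most $2\,\mathbb E[(wQ)(\Xi)\mathbb 1_{\mathcal A}]$.

On $\mathcal A$ we have $\langle\pi,\Xi\rangle\le1+\langle\pi,\Xi^\circ\rangle$. The variable $R\langle\pi,\Xi^\circ\rangle$ is a sum of independent terms in $[0,1]$, with mean at most $17$. Chernoff's bound gives
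$$P(\langle\pi,\Xi^\circ\rangle>1)\le(51/R)^R\le H^{-20}.$$
By (7), the part of $\mathcal A$ on which $\langle\pi,\Xi\rangle>2$ contributes at most $H^{-10}$. By (7) and Markov's inequality, the expectation on the right of (8) is at least $H^{-10}$. This proves (8).

*Step 3: Conclusion.*

Integrate (8) over $\mu$, and add the case $e=1$ to $R$ times the case $e=5/4$. The left side becomes $\mathbb E[(w\Phi)(\Xi)]=1$. Hence
$$\mathbb E[RL(\Xi)/\Phi(\Xi)]\ge c .$$
Moreover, $RL/\Phi\le3^{5/4}<4$ everywhere. It follows that $\Phi(\Xi)\le CRL(\Xi)$ with probability at least $c$.

Condition on such a $\Xi$, and put
$$L_\sigma=\int\langle v,\sigma\Xi\rangle^2\,\mathbb 1\{\langle\pi,\Xi\rangle\le2\}\,d\mu .$$
Then $\mathbb E_\sigma[L_\sigma]=L(\Xi)$ and $L_\sigma\le4F_{5/4}(\xi)$. An affine function $A$ of independent fair bits satisfies $\mathbb E[A^4]\le3(\mathbb E[A^2])^2$. Minkowski's inequality therefore gives $\mathbb E_\sigma[L_\sigma^2]\le3L(\Xi)^2$.

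By the Paley–Zygmund inequality, $L_\sigma\ge L(\Xi)/2$ with conditional probability at least $1/12$. By Markov's inequality, $F_1(\xi)>24\Phi(\Xi)$ with conditional probability at most $1/24$. So, with conditional probability at least $1/24$,
$$F_1(\xi)+H^{-4}\le25\Phi(\Xi)\le CRL(\Xi)\le CR\,F_{5/4}(\xi).\qquad∎$$

The next lemma replaces the random fault by a short list that works for all pairs of measures at once.

**Lemma A.3.** *There is an absolute constant $C_1\ge4$ such that, for every integer $d'\ge H^{C_1}$, there is a list of $d'$ vectors $\xi\in(\mathcal G\cup\{0\})^N$ with the following properties.*

*(a) Each $p_\xi$ has KL divergence in $(1,2)$ from the uniform law.*

*(b) For every $(\mu,\mu_0)$, at least $cd'$ entries of the list satisfy*
$$F_1(\xi)<CR\,F_{5/4}(\xi),\qquad V(\xi)\le C/R^2. \tag{10}$$

*Proof.* The divergence in (a) equals
$$\frac1{1+\bar\xi}\cdot\frac1N\sum_x(1+\xi_x)\log(1+\xi_x)-\log(1+\bar\xi).$$
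As $R\to\infty$, we have $\mathbb E[\bar\xi]\to0$ and $\mathbb E[\log(1+\xi_x)]\to0$. Also,
$$\mathbb E[\xi_x\log(1+\xi_x)]=\frac{\gamma a}2\sum_{s=0}^R\log(1+a2^s)\to2\log2 .$$
The average over $x$ has variance at most $CR^2H^2/N\to0$. Hence the random $\xi$ satisfies (a) with probability tending to one.

Call $\xi$ *hard* for $(\mu,\mu_0)$ if it satisfies (a), the event in Lemma A.2, and $V(\xi)\le C/R^2$. By Lemmas A.1 and A.2 and Markov's inequality, this has probability at least $c$ when the last constant is large enough.

The integrands defining $F_1$, $F_{5/4}$ and $V$ are bounded by $H^6$. They are $H^C$-Lipschitz in $(\pi,v)$, uniformly in $\xi$. The number of possible vectors $\xi$ is at most $\exp(H^5)$. By Hoeffding's inequality and a union bound, we can replace $\mu$ and $\mu_0$ by empirical measures with $H^C$ atoms while changing each of the three functions by at most $H^{-6}/2$ at every $\xi$.

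Next, move each atom to a fixed $H^{-C}$-net of its domain. This adds an error of at most $H^{-6}/2$. The domains are bounded subsets of spaces of dimension at most $2N$, so the nets have at most $\exp(H^C)$ points. We obtain a fixed collection of at most $\exp(H^C)$ pairs of measures that approximates every pair to within $H^{-6}$ in all three functions.

Draw $d'$ independent copies of $\xi$ conditioned on (a). For one pair in the collection, Hoeffding's inequality shows that at least $cd'$ copies are hard, except with probability $\exp(-cd')$. If $C_1$ is large, some outcome has this property for all pairs in the collection.

Finally, let $(\mu,\mu_0)$ be arbitrary, and let $\xi$ be hard for its approximating pair. Since $(1+CR)H^{-6}<H^{-4}$ and $H^{-6}\le R^{-2}$, the vector $\xi$ satisfies (10) for $(\mu,\mu_0)$. ∎

## Appendix B. Proof of the Main Theorem

We prove Theorem V.4 by realizing the list in Lemma A.3 as Gaussian mixtures.

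*The model.* Let $R=\lfloor\log_2(d/2)/C_1\rfloor$. Then $N\le d/2$, and $d'=d-N\ge H^{C_1}$. Assign the laws $p_\xi$ from Lemma A.3 to $d'$ of the streams. Index the other $N$ streams by the labels. Give stream $x$ the law that puts mass $\tau$ at $x$ and spreads the remaining mass uniformly over all labels. Choose $\tau\in(0,1)$ so that its KL divergence from the uniform law is $3/2$.

Let $\phi_x$ be the Gaussian density on $\mathbb R^m$ with identity covariance and mean $(\Lambda x,0,\dots,0)$. Let $f=N^{-1}\sum_x\phi_x$, and let each $g_i$ mix the $\phi_x$ according to the label law of stream $i$.

The log-likelihood ratios are bounded uniformly in $\Lambda$. By bounded convergence, $K_i$ tends to the divergence of the label laws as $\Lambda\to\infty$. Fix $\Lambda$ so that $K_i\in[1,2]$ for all $i$. Since $g_i/f\le N$,
$$1\le K_i\le\int\frac{g_i}f\,(g_i-f)^+\le N\,\mathrm{TV}(g_i,f).$$
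Hence $\mathrm{TV}(g_i,f)\ge1/d$.

*The measures of an encoder.* Fix an admissible encoder, and let $\tilde\phi_x$ be its output density under $\phi_x$. Since $\tilde g_x=(1-\tau)\tilde f+\tau\tilde\phi_x$, this density has a $C^2$ version. The posterior probabilities
$$\pi_x(z)=\frac{\tilde\phi_x(z)}{N\tilde f(z)}$$
are therefore $C^2$ and form a probability vector $\pi(z)$.

The ratio $\tilde g_x/\tilde f=1-\tau+\tau N\pi_x$ is bounded above and bounded away from zero. Thus $0<I_x<\infty$ for all $x$ implies
$$0<W\triangleq\sum_{l=1}^k\mathbb E_{\tilde f}\|\partial_l\pi\|^2<\infty .$$
Let $\mu_0$ be the law of $\pi(z)$ under $\tilde f$. Draw $(z,l)$ from the probability measure $W^{-1}\|\partial_l\pi(z)\|^2\tilde f(z)\,dz$, and let $\mu$ be the law of $\big(\pi(z),\,\partial_l\pi(z)/\|\partial_l\pi(z)\|\big)$.

By Lemma A.3, at least $cd$ streams satisfy (10) for these measures. Fix such a stream $i$, with vector $\xi$, and put $S(z)=\langle\pi(z),\xi\rangle$. Then
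$$\frac{\tilde g_i}{\tilde f}=\frac{1+S}{1+\bar\xi},\qquad \mathbb E_{\tilde f}\frac{\|\nabla S\|^2}{1+S}=WF_1(\xi),\qquad \mathbb E_{\tilde f}\frac{\|\nabla S\|^2}{(1+S)^{5/4}}=WF_{5/4}(\xi).$$
In particular,
$$I_i\le WF_1(\xi)/2. \tag{11}$$

*The test law.* Let $\varphi=(1+S)^{3/4}$ and $h=\varphi\tilde f/\mathbb E_{\tilde f}[\varphi]$. Since $0\le S\le H$, the function $\log(h/\tilde f)$ is bounded, and Lemma III.1 applies with $\theta=3/4$. It gives
$$\mathbb E_{\tilde f}[\varphi]\,\mathbb E_h[U_i]=WF_{5/4}(\xi)/4. \tag{12}$$
This is positive by (10). Hence $S$ is not constant, and $h\ne\tilde f$.

Using $t\log t\ge t-1$ at $t=\mathbb E_{\tilde f}[\varphi]$, we also have
$$\mathbb E_{\tilde f}[\varphi]\,D_{KL}(h\|\tilde f)\le\mathbb E_{\tilde f}[\varphi\log\varphi-\varphi+1]\le C\,V(\xi). \tag{13}$$
For the last inequality, the integrand is at most $(\varphi-1)^2\le S^2$, and it is at most $CS^{7/8}$ when $S\ge1$.

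Combining (10)–(13),
$$\frac{I_i\,D_{KL}(h\|\tilde f)}{\mathbb E_h[U_i]}\le C\,V(\xi)\,\frac{F_1(\xi)}{F_{5/4}(\xi)}\le\frac CR\le\frac C{\log d}.$$
Both parts of the theorem now follow from Lemma IV.2. ∎

*Remark.* Let $A(z)$ be a bounded, $C^1$, symmetric positive semidefinite matrix field shared by the streams. The theorem also holds for the weighted score
$$\tfrac12(\nabla\log f)^\top A\nabla\log f+\operatorname{div}(A\nabla\log f),$$
with $U_i$, $I_i$ and admissibility defined accordingly. In Lemma III.1, use the field $fe^{\theta r}A\nabla r$. In the definition of $\mu$, replace $\partial_l$ by the derivative along the $l$th column of $A^{1/2}$. The rest of the proof is unchanged.

## Appendix C. Proofs of Some Lemmas

**Proof of Lemma IV.2.** The first claim follows from (4). For the second, absorb the multipliers into the thresholds. Stream $j$ then runs a CUSUM with increments $U_j$ and threshold $b_j$.

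Divide time into blocks of length $t$. The algorithm stops no later than the end of any block in which a copy restarted from zero would stop. These copies are independent, so $\mathbb E_\infty[T_\alpha]\le t/P_\infty(T_\alpha\le t)$. Hence
$$P_\infty(T_\alpha\le t)\le\alpha t. \tag{14}$$

Write $\kappa=D_{KL}(h\|\tilde f)>0$ and $u=\mathbb E_h[U_i]>0$. Fix $\theta\in(0,1)$, and let $t=\lfloor\theta|\log\alpha|/\kappa\rfloor$. Consider the event
$$\sum_{n\le t}U_i(\tilde X_{i,n})\ge\theta ut,\qquad\sum_{n\le t}\log\frac h{\tilde f}(\tilde X_{i,n})\le\frac{\kappa t}{\sqrt\theta}.$$
When the samples have density $h$, its probability tends to one. By a change of measure, its $P_\infty$-probability is at least $\alpha^{\sqrt\theta}/2>\alpha t$ for small $\alpha$. So (14) forces $b_i>\theta ut$.

Under $P_{0,i}$, the increments of stream $i$ have mean $I_i>0$. By the strong law of large numbers, the maximum of its CUSUM statistic up to time $n$, divided by $n$, tends to $I_i$. The probability that this stream alarms by time $n=\lfloor\theta^2ut/I_i\rfloor$ therefore tends to zero. The other streams keep their pre-change laws, so (14) shows that one of them alarms by then with probability at most $\alpha n\to0$. Thus
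$$\mathcal J_i[T_\alpha]\ge\mathbb E_{0,i}[T_\alpha]\ge(1-o(1))\,\theta^3|\log\alpha|/\bar\rho .$$
Letting $\theta\uparrow1$ completes the proof. ∎

**Proof of Lemma V.1.** Let $\phi(t)=\frac12\operatorname{sech}^2t$. Under this density, $u=\tanh t$ is uniform on $(-1,1)$. Given the label $x$, the encoder draws $t$ and $t'$ independently from $\phi$. With probability $\frac12+\frac14\tanh t$, it sets $x'=x$. Otherwise, it draws a fresh label $x'$ from $p$. It outputs
$$\tilde X=\big(\Lambda x'+t',\ t/\sqrt{q(x')}\big),$$
where $\Lambda$ is a large constant.

Before the change, $(x',t)$ has density $p(x')\phi(t)$. After a change in stream $i$, it has density
$$p(x')\phi(t)\,\frac{1+\ell_i(x')}2\,\big(1+\varepsilon_i(x')\tanh t\big).$$
Thus $\tilde f$ and $\tilde g_i$ are finite mixtures of smooth positive densities that vanish at infinity. The first and second derivatives of each component are bounded in absolute value by a multiple of that component, uniformly in $\Lambda$. The same holds for the mixtures. Their logarithms therefore have bounded gradients and Laplacians, and $U_i$ is bounded uniformly in $\Lambda$.

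Fix $(x',t,t')$ and let $\Lambda\to\infty$. All components other than $x'$ vanish at $\tilde X$, together with their first two derivatives. Using (2), $\phi'/\phi=-2u$ and $u'=1-u^2$, we find that $U_i(\tilde X)\to q(x')Y_{\varepsilon_i(x')}(u)$, where
$$Y_\varepsilon(u)=\frac{4\varepsilon u(1-u^2)}{1+\varepsilon u}+\frac{\varepsilon^2(1-u^2)^2}{2(1+\varepsilon u)^2}.$$
For $|\varepsilon|\le1/2$, we have $|Y_\varepsilon|\le5|\varepsilon|$. Integration by parts and the symmetry of $u$ give
$$\mathbb E[Y_\varepsilon]=-\frac{\varepsilon^2}2\,\mathbb E\frac{(1-u^2)^2}{(1+\varepsilon u)^2}\le-\frac{\varepsilon^2}4,\qquad\mathbb E[(1+\varepsilon u)Y_\varepsilon]=\frac{\varepsilon^2}2\,\mathbb E\frac{(1-u^2)^2}{1+\varepsilon u}\ge\frac{\varepsilon^2}4 .$$
For the two inequalities, average over $\pm u$, use convexity, and note that $\mathbb E[(1-u^2)^2]=8/15$.

Since $e^s\le1+s+s^2$ for $|s|\le1$, it follows that $\mathbb E[e^{Y_\varepsilon/200}]\le1-\varepsilon^2/1600$. On labels with $q>1$, we use instead $e^{qY_\varepsilon/200}\le e^q$. Bounded convergence and (5) give
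$$\lim_{\Lambda\to\infty}\mathbb E_{\tilde f}[e^{U_i/200}]\le1-\frac{\mathbb E_p[\varepsilon_i^2]}{1600}+\mathbb E_p[e^q\mathbb 1\{q>1\}]<1 .$$
Since $I_i=\mathbb E_{\tilde g_i}[U_i]$, bounded convergence also gives
$$\lim_{\Lambda\to\infty}I_i\ge\mathbb E_p\Big[q\,\frac{1+\ell_i}2\cdot\frac{\varepsilon_i^2}4\Big]=\frac1{32}\mathbb E_p[q\psi_i]>0 .$$
For large $\Lambda$, the encoder is therefore regular, with $\lambda_i\ge1/200$ and $I_i\ge\mathbb E_p[q\psi_i]/64$ for all $i$. ∎
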